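# The Sample Complexity of Discriminative Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labeled examples are needed, in the worst case, to learn a dictionary together with a linear classifier on its elastic-net or lasso codes. Consider $k$ atoms in dimension $m$, of which at most $s$ are active on each signal, and let $\bar s=\min\{s,m\}$. We show that the VC dimension is of order $mk\,\bar s\log(ek/\bar s)$. This is the number of parameters multiplied by the entropy of a support. The result holds for $m,k\ge32$, $8\le s\le k$, signals and atoms in the unit ball, an $\ell_1$ weight of at most $1/8$ and a ridge weight of at most $1$. No incoherence is assumed. It gives the minimax excess classification risk up to a constant factor, when computation is unrestricted. For lasso codes the same capacity is reached at a constant margin with a fixed unit-norm classifier. A ridge that is at least inverse polynomial reduces the capacity at constant margin to $O(mk\log(mk))$. As a by-product, for large $m$ and $k\ge4m$ there are $(k/m)^{\Theta(m^2k)}$ combinatorial types of $m$-polytopes with at most $k$ facets.

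## I. Introduction

A discriminative dictionary model classifies a signal in two steps. It computes a sparse code over a learned dictionary, and it applies a linear classifier to the code. Mairal, Bach and Ponce [1] train both parts on the prediction loss. Koppel, Warnell, Stump and Ribeiro [2] carry this formulation to networks of robots and servers, so that each agent can benefit from examples collected by the others. Both works concentrate on optimization. They leave open the statistical question that motivates pooling data: how many examples does the model need?

For dictionaries trained to reconstruct signals, parameter counting gives an upper bound. With $k$ atoms in $\mathbb R^m$, a number of examples proportional to $mk$ suffices, up to logarithms [3], [4]. The proofs use the fact that the optimal *value* of the coding problem is Lipschitz in the dictionary. A classifier uses the *minimizer*, which is far less stable. Mehta and Gray [5] and Sulam, Muthukumar and Arora [6] obtain parameter-counting bounds for the supervised problem under conditions that restore stability. They require an incoherence or restricted isometry property, and a gap between active and inactive atoms. Neither condition is enforced in [1] or [2], and the experiments in [2] also set the ridge weight to zero. We know of no earlier result that decides whether parameter counting remains valid for this unrestricted model.

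In this paper we show that it does not, and we find the correct order. Let $H=\bar s\log(ek/\bar s)$, with $\bar s$ as in the abstract. In the parameter range stated there, the largest set of signals that can be shattered with margin $\gamma$ under ridge weight $\zeta_2$ has size of order

$$
mk\,\min\Big\{H,\ \log\frac1{\gamma\zeta_2}\Big\}. \tag{1}
$$

Here $\gamma$ is at most half the $\ell_1$ weight, and $\gamma\zeta_2$ is at most a fixed negative power of $mk$. This covers the VC dimension ($\gamma=0$) for every ridge in our range, and the lasso ($\zeta_2=0$) at constant margin. For example, with $k=2m$ and no limit on the support, the model has order $m^2$ parameters and needs order $m^3$ examples.

The main technical contribution is the lower bound. We build a dictionary in which each of order $mk$ entries carries order $H$ labels, and a single convex coding problem retrieves any one of them. The plan follows the bit extraction technique for deep networks [7], [8]. We also use the idea that weakly coupled energies imitate feedforward layers [9], [10]. The difficulty is that every atom feeds back on the others, and the retrieval must use few dimensions and few active atoms. We handle the feedback within the extraction stage exactly, by solving its optimality conditions backward.

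The upper bound counts sign patterns of polynomials [11], as has been done for tuning the two elastic-net weights [12]. For dense codes we combine this with a count of order types [13], [14]. A geometric version of the lower bound shows that the upper bounds of [13], [14] on the number of polytopes have the right exponent, up to a constant factor.

Section II defines the model and its capacity. Section III gives the construction, and Section IV proves the main theorems. Section V treats polytopes, and Section VI concludes.

## II. Discriminative Dictionary Models

Signals $x$ lie in the unit ball of $\mathbb R^m$. A model $\theta=(D,w)$ consists of a dictionary $D=[d_1,\dots,d_k]$ with $\|d_l\|\le1$ and a classifier $w\in\mathbb R^k$ with $\|w\|\le1$. It has $W=(m+1)k$ parameters. The code and the score of $x$ are

$$
\alpha^*(D;x)=\operatorname*{argmin}_{\alpha\in\mathbb R^k}\ \tfrac12\|x-D\alpha\|^2+\zeta_1\|\alpha\|_1+\tfrac{\zeta_2}2\|\alpha\|^2,
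\qquad \phi_\theta(x)=w^T\alpha^*(D;x). \tag{2}
$$

If $\zeta_2=0$ and there are several minimizers, we take the one of least norm. It is the limit of the codes as $\zeta_2\downarrow0$. Our lower bounds hold for every choice of minimizer.

The residual $r=x-D\alpha^*$ is always unique. The optimality conditions are

$$
d_l^Tr=\zeta_1\operatorname{sgn}\alpha^*_l+\zeta_2\alpha^*_l\ \text{ if }\alpha^*_l\ne0,\qquad |d_l^Tr|\le\zeta_1\ \text{ otherwise}. \tag{3}
$$

Comparison with $\alpha=0$ gives $\|r\|\le1$ and $\|\alpha^*\|_1\le1/(2\zeta_1)$, so scores are bounded.

Atom $l$ is *active* if $|d_l^Tr|\ge\zeta_1$. By (3), the code is supported on active atoms. A model is *$s$-sparse on $x$* if at most $s$ atoms are active. The choice $s=k$ imposes no restriction. We write

$$
\bar s=\min\{s,m\},\qquad H=\bar s\log(ek/\bar s).
$$

Since $t\log(ek/t)$ increases on $[1,k]$, we have $H\ge\log(ek)$. We consider two losses for labels $y\in\{-1,1\}$.

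**Example 1 (Classification error).** The predicted label is $1$ if $\phi_\theta(x)>0$ and $-1$ otherwise. The loss is the indicator of a wrong prediction.

**Example 2 (Logistic loss).** The loss is $\log(1+\exp(-y\phi_\theta(x)))$, as in [1].

### A. Capacity and excess risk

Signals $x_1,\dots,x_n$ are *$(s,\gamma)$-shattered* if there are thresholds $\tau_1,\dots,\tau_n$ with the following property. For every $y\in\{-1,1\}^n$, some model is $s$-sparse on all the $x_i$ and satisfies

$$
y_i\big(\phi_\theta(x_i)-\tau_i\big)>\gamma\qquad\text{for all }i.
$$

Let $V(s,\gamma)$ be the largest such $n$. Then $V(k,0)$ is the pseudo-dimension and $V(k,\gamma)$ is the fat-shattering dimension. Our lower bounds use zero thresholds, so the results for $\gamma=0$ also describe the VC dimension.

A learner maps $n$ independent samples from a distribution $P$ of pairs $(x,y)$ to an arbitrary score function $\hat\phi$. Let $R_P$ denote expected loss, and let $\Theta_s(P)$ be the set of models that are $s$-sparse almost surely. The minimax excess risk is

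$$
\mathcal E(n)=\inf_{\hat\phi}\sup_P\Big(\mathbb E\,R_P(\hat\phi)-\inf_{\theta\in\Theta_s(P)}R_P(\phi_\theta)\Big). \tag{4}
$$

**Remark 1.** A network of $N$ agents that each observe $T$ samples from $P$ is a learner with $n=NT$. Lower bounds on (4) therefore apply to every decentralized algorithm on every graph.

## III. Storing Labels in a Dictionary

Throughout this section $\zeta_1=1/8$ and $0\le\zeta_2\le1$. We use the convention $1/0=\infty$.

**Proposition 1.** *Let $K\ge2$ and $M,L,q\ge1$ be integers with*

$$
M+2L+12\le m,\qquad 3K+(q+2)2^qL+2\le k. \tag{5}
$$

*Put $\Lambda=C_0\,mk\,2^{(4q+10)L}$, where $C_0$ is a large absolute constant. There are $KMLq$ signals in the unit ball and a unit vector $w$ with the following property. For every labeling of the signals there is a dictionary $D$ such that $(D,w)$ is $(2L+6)$-sparse on each signal $x$, and its label $y$ satisfies*

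$$
y\,w^T\alpha^*(D;x)\ge\min\{1/15,\ \Lambda^{-102}/\zeta_2\}. \tag{6}
$$

The dictionary has four parts. A table selects one of $KM$ stored vectors. A chain expands that vector into $L$ digits in base $B=2^q$. A reader selects one bit of one digit. Two nearly equal atoms then amplify that bit.

### A. Nonnegative coding

Let $e_0,\dots,e_6$ be coordinate vectors and put $x^0=\frac14(e_0+\dots+e_5)$. All our atoms will have a nonnegative *price* $\mu_l=\frac18-d_l^Tx^0$. Write $x=x^0+\tilde x$. On the orthant $\alpha\ge0$, the objective in (2) differs by a constant from

$$
\tfrac12\|\tilde x-D\alpha\|^2+\mu^T\alpha+\tfrac{\zeta_2}2\|\alpha\|^2. \tag{7}
$$

With $\rho=\tilde x-D\alpha$, a vector $\alpha\ge0$ minimizes (7) if and only if

$$
d_l^T\rho-\mu_l\le\zeta_2\alpha_l\ \text{ for all }l,\quad\text{with equality when }\alpha_l>0. \tag{8}
$$

We call an atom *slack* if $d_l^T\rho<\mu_l$. Slack atoms have coefficient zero.

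**Lemma 1.** *Let $\alpha\ge0$ minimize (7).*

*(i) The residual $\rho$ is a 1-Lipschitz function of $\tilde x$, and $\|\rho\|\le\|\tilde x\|$.*

*(ii) Suppose a block of atoms of price zero has the form $d_l=\kappa e+b_l$, with $\kappa\ge1/2$. Suppose the unit vector $e$ is orthogonal to $\tilde x$, to all $b_l$ and to all other atoms. Put $p_l=b_l^T\rho$. Then the coefficients of the block sum to at most $4\|\rho\|\max_l\|b_l\|$. If one $p_l$ is positive and the others are negative, that atom has coefficient $p_l/(\kappa^2+\zeta_2)$ and the others are slack.*

*Proof.* For two signals, (8) gives $(\rho-\rho')^TD(\alpha-\alpha')\ge0$. Substituting $D(\alpha-\alpha')=(\tilde x-\tilde x')-(\rho-\rho')$ proves the Lipschitz bound. The zero signal has zero residual because prices are nonnegative. This proves (i).

For (ii), let $A$ be the sum of the coefficients of the block. Then $d_l^T\rho=p_l-\kappa^2A$. If $\alpha_l>0$, equality in (8) gives $\kappa^2A\le p_l$, which bounds $A$. An atom with $p_l<0$ is slack. If only one atom remains and its $p_l$ is positive, (8) forces the stated coefficient. ∎

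### B. Digit extraction

For an integer $J$, put $v^J_a=(\cos(2\pi a/J),\sin(2\pi a/J))$. Two distinct points of this family have inner product at most $1-J^{-2}$. We abbreviate $v_c=v_c^B$ and write $v_c^\perp$ for its rotation by a right angle. Set

$$
\omega=\frac1{8B^2},\qquad \nu=\frac{\omega^2}{16}=2^{-4q-10},\qquad \lambda_i=\Lambda^{-9}\nu^{\,i-1}.
$$

Then $\omega\le1/32$, and $v_c^Tv_{c'}\le1-8\omega$ for $c\ne c'$.

The chain lives in the space $\mathcal C$ spanned by $e_0$ and $L$ further coordinate planes. For $u\in\mathbb R^2$, let $u^{[i]}$ be its copy in plane $i$, with $u^{[L+1]}=0$. For $1\le i\le L$ and $0\le c<B$, define two atoms

$$
d_{i,c}^\pm=\tfrac12(1-4\lambda_i)e_0+\tfrac12(v_c\pm\omega v_c^\perp)^{[i]}-\tfrac14(1,\pm1)^{[i+1]}. \tag{9}
$$

They have norm at most one and price $\lambda_i/2$. Define also the fixed vector

$$
\bar x=-\tfrac12\sum_{i<L}(\omega^2\lambda_i,0)^{[i+1]},\qquad\text{so that }\|\bar x\|\le\lambda_1.
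$$

**Lemma 2.** *For every digit string $(c_1,\dots,c_L)$ there is a vector $\psi$ in the span of $e_0$ and plane 1, with $\|\psi\|\le3\lambda_1$, such that the following holds. In problem (7) with the atoms (9) and the signal $\bar x+\psi$, the component $\rho_i$ of the residual in plane $i$ satisfies*

$$
\|\rho_i-\lambda_iv_{c_i}\|\le\omega\lambda_i. \tag{10}
$$

*Moreover, $(d^\pm_{i,c})^T\rho-\lambda_i/2\le-2\omega\lambda_i$ whenever $c\ne c_i$.*

*Proof.* We construct the solution first and read off the signal afterward. Set $\rho_{L+1}=z_{L+1}=0\in\mathbb R^2$. For $i=L,\dots,1$, with $v=v_{c_i}$, define $a_i,a_i'\in\mathbb R$ and $\rho_i,z_i\in\mathbb R^2$ by

$$
\begin{aligned}
(a_i,a_i')&=(\omega^2\lambda_i,0)+2z_{i+1},\\
\big(v^T\rho_i-\lambda_i,\ \ \omega\,(v^\perp)^T\rho_i\big)&=2\zeta_2(a_i,a_i')+\tfrac12\rho_{i+1},\\
z_i&=\rho_i+a_iv+\omega a_i'v^\perp .
\end{aligned} \tag{11}
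$$

Assume inductively that $\|\rho_{i+1}\|,\|z_{i+1}\|\le2\nu\lambda_i=\omega^2\lambda_i/8$. The first line gives

$$
\tfrac34\omega^2\lambda_i\le a_i\le\tfrac54\omega^2\lambda_i,\qquad |a_i'|\le\tfrac14\omega^2\lambda_i.
$$

The second line then gives $|v^T\rho_i-\lambda_i|\le3\omega^2\lambda_i$ and $|(v^\perp)^T\rho_i|\le\frac9{16}\omega\lambda_i$. This proves (10). It also gives $\|\rho_i\|,\|z_i\|\le2\lambda_i$, which closes the induction.

Give $d^\pm_{i,c_i}$ the positive coefficient $a_i\pm a_i'$, and give all other atoms coefficient zero. Let $\rho$ have components $\rho_i$ in the planes and component zero along $e_0$. Then

$$
(d^\pm_{i,c})^T\rho-\tfrac12\lambda_i=\tfrac12\Big[(v_c\pm\omega v_c^\perp)^T\rho_i-\tfrac12(1,\pm1)^T\rho_{i+1}-\lambda_i\Big].
$$

For $c=c_i$ this equals $\zeta_2(a_i\pm a_i')$ by (11). For $c\ne c_i$ it is at most

$$
\tfrac12\lambda_i\big[(1-7\omega)+2\omega+\omega-1\big]=-2\omega\lambda_i.
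$$

Hence (8) holds for the signal $\rho+D\alpha$.

In plane $i\ge2$ this signal equals $z_i-\frac12(a_{i-1},a'_{i-1})=-\frac12(\omega^2\lambda_{i-1},0)$, which agrees with $\bar x$. What remains is

$$
\psi=z_1^{[1]}+\sum_i(1-4\lambda_i)a_i\,e_0,
$$

and its norm is at most $3\lambda_1$. ∎

### C. Proof of Proposition 1

We define the signals and the atoms, and then follow an arbitrary minimizer of (7) through the four parts. Put $\varepsilon=\Lambda^{-3}$, $\delta=\Lambda^{-17}$ and $J=Lq$. The constants in $O(\cdot)$ are absolute and independent of $C_0$. We will use

$$
K,M,J\le\Lambda/C_0,\qquad \omega\ge\Lambda^{-1},\qquad \omega\lambda_L\ge\Lambda^{-10}. \tag{12}
$$

*Signals.* Index the signals by $(g,j,i,b)\in[K]\times[M]\times[L]\times[q]$, and number the pairs $(i,b)$ from $1$ to $J$. In a further coordinate subspace $\mathcal A=\mathbb R^2\times\mathbb R^M\times\mathbb R^2\times\mathbb R$, define the address

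$$
\xi=\big(v^K_g,\ u_j,\ v^J_{(i,b)},\ 1\big),
$$

where $u_j$ is the $j$th basis vector of $\mathbb R^M$. We have now used $M+2L+12$ coordinates.

Let $o_1,o_2$ be the axes of plane 1, and let $o_3=e_0$. Put

$$
\kappa_1=\kappa_2=\tfrac12,\qquad\kappa_3=\tfrac12+\varepsilon,\qquad \chi_t=\frac{\varepsilon^2}{4(\kappa_t^2+\zeta_2)}\in[\varepsilon^2/8,\ \varepsilon^2].
$$

The signal with address $\xi$ is $x=x^0+\tilde x$, where

$$
\tilde x=\tfrac14e_5+\tfrac14\xi+\bar x-\frac1{2K^2}\sum_{t=1}^3\chi_to_t. \tag{13}
$$

It does not depend on the labels. We have $\|x\|^2=13/16+O(\varepsilon^2)\le1$ and $\|\tilde x\|\le1$.

*Atoms.* Let $\beta_b(c)\in\{-1,1\}$ be the $b$th bit of a digit $c$. Given a labeling, choose digits $c_i(g,j)$ so that the label of $(g,j,i,b)$ is $\beta_b(c_i(g,j))$. Let $\psi(g,j)$ be the vector that Lemma 2 assigns to this digit string. Define vectors in $\mathcal A$ by

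$$
h_{t,g}=\Big(v^K_g,\ \big(o_t^T\psi(g,j)/\chi_t\big)_{j\le M},\ 0,\ -1+\tfrac1{2K^2}\Big),\qquad
h'_{i,b}=\big(0,\ 0,\ J^2v^J_{(i,b)},\ -J^2-1+4\omega\big).
$$

The $M$ stored entries of $h_{t,g}$ have magnitude at most $24\Lambda^{-3}$, so $\|h_{t,g}\|\le2$. The dictionary consists of the chain (9), the following atoms, and zero columns as padding:

$$
\begin{aligned}
\text{table:}\quad&\kappa_te_t+\varepsilon(h_{t,g}-o_t), && t\le3,\ g\le K,\\
\text{reader:}\quad&\tfrac12e_4+\delta\big(v_c^{[i]}/\lambda_i+4h'_{i,b}-\beta_b(c)e_6\big), && i\le L,\ b\le q,\ 0\le c<B,\\
\text{output:}\quad&\tfrac12e_5\pm\delta^3e_6 .
\end{aligned}
$$

These atoms have price zero and norm at most one, and (5) leaves room for them. Let $\alpha_\pm$ be the coefficients of the output atoms. Choose $w$ so that $w^T\alpha=(\alpha_+-\alpha_-)/\sqrt2$.

*Preliminary bounds.* Fix a signal $(g,j,i,b)$ with label $y$, and any minimizer $\alpha\ge0$ of (7). Then $\|\rho\|\le1$. Lemma 1(ii) applies to each of the three table blocks, with $\|b_l\|\le3\varepsilon$. It also applies to the reader, with $\|b_l\|=O(\Lambda^{-7})$. Outside the coordinates $e_1,\dots,e_4$, the table therefore contributes $O(\varepsilon^2)$ to $D\alpha$, and the reader contributes $O(\Lambda^{-14})$.

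Freeze all coefficients outside the chain. The chain coefficients then solve (7) in $\mathcal C$ for an *effective signal*, namely the $\mathcal C$-component of $\tilde x$ minus the frozen contributions. This signal has norm $O(\varepsilon^2)$. The components of $\rho$ in $\mathcal A$ and $\mathcal C$ thus satisfy

$$
\rho_{\mathcal A}=\xi/4+O(\varepsilon^2),\qquad \|\rho_{\mathcal C}\|=O(\varepsilon^2). \tag{14}
$$

Put $A=\alpha_++\alpha_-$ and $\eta=e_6^T\rho$. For the output atoms, (8) reads

$$
\tfrac18-\tfrac14A\pm\delta^3\eta\le\zeta_2\alpha_\pm. \tag{15}
$$

This excludes $A=0$, so equality holds for at least one sign. It follows that $A\le\frac12+4\delta^3\le1$. Only the reader and the output use $e_6$, so $\eta=O(\delta)$.

*The table.* By (14), table atom $(t,g')$ has $p=\frac\varepsilon4h_{t,g'}^T\xi+O(\varepsilon^3)$. Moreover,

$$
h_{t,g}^T\xi=\frac1{2K^2}+\frac{o_t^T\psi(g,j)}{\chi_t}\ge\frac1{4K^2},\qquad h_{t,g'}^T\xi\le-\frac1{4K^2}\quad(g'\ne g).
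$$

By (12) and Lemma 1(ii), all table atoms with $g'\ne g$ are slack, and

$$
\varepsilon\alpha_{t,g}=\frac{\chi_t}{2K^2}+o_t^T\psi(g,j)+O(\varepsilon^4).
$$

*The chain.* Comparing the last display with (13), the effective signal is $\bar x+\psi(g,j)+O(\Lambda^{-12})$. By (12) the error is at most $\omega\lambda_L$. By Lemma 1(i), $\rho_{\mathcal C}$ is within $\omega\lambda_L$ of the residual in Lemma 2. Hence all but $2L$ chain atoms are slack, and

$$
\|\rho_{i'}/\lambda_{i'}-v_{c_{i'}(g,j)}\|\le2\omega\qquad\text{for all }i'\le L. \tag{16}
$$

*The reader.* Reader atom $(i',b',c)$ has

$$
p/\delta=v_c^T\rho_{i'}/\lambda_{i'}+(h'_{i',b'})^T\xi+O(\Lambda^{-4}).
$$

The middle term equals $-1+4\omega$ if $(i',b')=(i,b)$, and is at most $-2+4\omega$ otherwise. By (16), the first two terms sum to at least $2\omega$ for the atom $(i,b,c_i(g,j))$. They sum to at most $-2\omega$ for every other reader atom. The error is at most $\omega$. By Lemma 1(ii), that one atom has a coefficient $\alpha_R\ge\delta\omega/2$, and the others are slack.

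*The output.* We now have $\eta=y\delta\alpha_R-\delta^3(\alpha_+-\alpha_-)$. Therefore $y\eta\ge\delta^2\omega/2-\delta^3\ge\delta^3$. By symmetry take $y=1$.

- If $\alpha_-=0$, then (15) gives $\frac18-\frac14\alpha_+\le\alpha_+$, so $\alpha_+\ge1/10$.
- If $\alpha_->0$, then (15) holds with equality for the minus sign. Subtracting gives $\zeta_2(\alpha_+-\alpha_-)\ge2\delta^6$. In particular, this case cannot occur when $\zeta_2=0$.

Since $\delta^6=\Lambda^{-102}$, the vector $\alpha$ satisfies (6) in both cases.

*Return to signed codes.* Put $r=x^0+\rho$, so that $d_l^Tr=\frac18+(d_l^T\rho-\mu_l)$. The preliminary bounds give $d_l^T\rho-\mu_l\ge-O(\varepsilon)$ for every nonzero atom. Hence $d_l^Tr\ge0$ for all $l$. Together with (8) this gives (3), so $\alpha$ minimizes (2).

The residual of (2) is unique, so (3) forces every minimizer of (2) to be nonnegative. The analysis therefore applies to all of them. Slack atoms are inactive, so at most $3+2L+1+2$ atoms are active. ∎

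## IV. Capacity Analysis

We work under the following conditions.

**Assumption 1 (Sizes).** $m\ge32$, $k\ge32$ and $8\le s\le k$.

**Assumption 2 (Regularization).** $0<\zeta_1\le1/8$ and $0\le\zeta_2\le1$.

The values $m=64$, $k=128$, $\zeta_1=0.125$ and $\zeta_2=0$ used in [2] fall in this range. Below, constants depend only on $\zeta_1$, and $\asymp$ denotes equality up to such constants.

The upper bound rests on a counting statement. Fix pairs $(x_i,\tau_i)$ for $i\le n$. The *record* of a model is a vector with $n$ entries. Entry $i$ is $\operatorname{sgn}(\phi_\theta(x_i)-\tau_i)$ if the model is $s$-sparse on $x_i$, and is the symbol $*$ otherwise.

**Proposition 2.** *For $n\ge W$ there are at most $(e^{CH}n/W)^W$ records, where $C$ is an absolute constant.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0\le\gamma\le\zeta_1/2$. Then*

$$
V(s,\gamma)\le C\,mk\min\Big\{H,\ \log\frac k{\gamma\zeta_2}\Big\}. \tag{17}
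$$

*Moreover, there is a constant $C_1$ such that, whenever $\gamma\zeta_2\le(mk)^{-C_1}$,*

$$
V(s,\gamma)\asymp mk\min\Big\{H,\ \log\frac1{\gamma\zeta_2}\Big\}. \tag{18}
$$

*The lower bound holds with zero thresholds and a fixed classifier. In particular, $V(s,\gamma)\asymp mkH$ if $\gamma=0$ or $\zeta_2=0$.*

*Proof.* We bound the capacity once by counting records and once by covering. We then choose the parameters of Proposition 1 to match the smaller bound.

*Counting.* If $n\ge W$ signals are shattered, Proposition 2 gives $2^{n/W}\le e^{CH}n/W$. Hence $n=O(WH)$.

*Covering.* Let $\zeta_2>0$. Take two models whose classifiers, and whose corresponding atoms, are within distance $\eta$. Let $\alpha,\alpha'$ be their codes for $x$, and let $r=x-D\alpha$. At $\alpha$, the gradients of the smooth parts of the two objectives differ in norm by at most

$$
\|(D-D')^Tr\|+\|D'^T(D'-D)\alpha\|\le\sqrt k\,\eta\Big(1+\frac1{2\zeta_1}\Big).
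$$

By strong convexity, $\|\alpha-\alpha'\|$ is at most this quantity divided by $\zeta_2$. The scores thus differ by $O(\sqrt k\,\eta/\zeta_2)$. For $\eta\le1$ the models have an $\eta$-net of size at most $(3/\eta)^W$. So for $t\le1$ the covering number of the scores in the uniform norm satisfies

$$
\mathcal N(t)\le\big(C\sqrt k/(t\zeta_2)\big)^W. \tag{19}
$$

Scores that realize different labelings with margin $\gamma>0$ are more than $2\gamma$ apart. Hence $2^n\le\mathcal N(\gamma)$. This proves (17), and the upper bound in (18) follows.

*Lower bound.* Put $K=\lfloor k/8\rfloor$, $M=\lfloor m/2\rfloor$ and $L_0=\lceil\bar s/32\rceil$. Assumption 1 gives $L_0\le\min\{\bar s/8,\ m/16,\ k/16\}$. Put $q_0=\lfloor\log_8(k/(2L_0))\rfloor$. Then $q_0\ge1$ and $q_0L_0\ge cH$ for an absolute $c>0$. Since $(q+2)2^q\le8^q$, all $q\le q_0$ and $L\le L_0$ satisfy (5) and $2L+6\le s$. Let

$$
h=\min\Big\{q_0L_0,\ \frac1{3000}\log_2\frac1{\gamma\zeta_2}\Big\}.
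$$

For large $C_1$ we have $h\ge1$. Choose $q=\min\{q_0,\lfloor h\rfloor\}$ and $L=\lfloor h/q\rfloor$. Then $1\le L\le L_0$ and $h/2\le qL\le h$.

Multiplying $x$ and $\zeta_1$ by the same positive factor multiplies the code by that factor. So the signals of Proposition 1, multiplied by $8\zeta_1\le1$, have signed scores at least

$$
8\zeta_1\min\{1/15,\ \Lambda^{-102}/\zeta_2\}.
$$

This exceeds $\gamma$ when $\gamma\zeta_2=0$. Otherwise, $\Lambda\le C_0mk\,2^{14h}$ gives

$$
\gamma\zeta_2\Lambda^{102}\le(C_0mk)^{102}(\gamma\zeta_2)^{1/2}<8\zeta_1
$$

for large $C_1$, and it exceeds $\gamma$ again. The number of signals is $KMLq\ge KMh/2$, as required. ∎

For comparison, a classifier that soft-thresholds $D^Tx$ once is a network with one hidden layer. Its VC dimension is $O(W\log W)$ [8]. Solving the coding problem exactly multiplies this by $\bar s$, up to logarithms. We next translate the theorem into sample sizes.

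**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For the classification error, $\mathcal E(n)\asymp\min\{1,\sqrt{mkH/n}\}$.*

*(ii) For the logistic loss, suppose $0\le\zeta_2\le(mk)^{-C_1}$ and put $U=mk\min\{H,\log(1/\zeta_2)\}$. There are constants $c,C>0$ such that $\mathcal E(n)\le C\sqrt{U/n}$ for all $n$, and $\mathcal E(n)\ge c$ for $n\le cU$.*

*Proof.* *Upper bounds.* Both losses are bounded on our models. Define a penalized loss that equals the loss when the model is $s$-sparse on $x$, and equals this upper bound otherwise. Whether the penalized loss exceeds a level $t$ is determined by a record entry, at a threshold that depends only on $y$ and $t$. By Proposition 2, the penalized losses have pseudo-dimension $O(WH)$.

For a bounded class of pseudo-dimension $V$, the expected uniform deviation of empirical means is $O(\sqrt{V/n})$ [15]. The penalized loss dominates the loss, and the two agree almost surely on $\Theta_s(P)$. Hence minimizing the empirical penalized loss to within $1/n$ gives excess risk $O(\sqrt{WH/n})$.

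For the logistic loss with $\zeta_2>0$, we may instead minimize the empirical loss over all models. This loss is 1-Lipschitz in the score. Dudley's entropy integral [15] and (19) give excess risk $O(\sqrt{W\log(k/\zeta_2)/n})$. Under the hypothesis of (ii), $\log(k/\zeta_2)=O(\log(1/\zeta_2))$.

*Lower bounds.* Take the $V$ signals shattered with zero thresholds in Theorem 1, and let $P$ be supported on them. Every labeling is then realized in $\Theta_s(P)$. For (i), use $\gamma=0$. The minimax excess error for the class of all labelings of $V$ points is at least $c\min\{1,\sqrt{V/n}\}$ [16, Ch. 14].

For (ii), use $\gamma=\zeta_1/2$. Let $x$ be uniform on the $V$ signals, and fix their labels uniformly at random. Some model has risk at most $\log(1+e^{-\gamma})\le\log2-\gamma/4$. On a signal absent from the sample, every learner has expected loss at least $\log2$. The expected excess risk is therefore at least $\gamma/4-(n/V)\log2$. This is at least $\gamma/8$ when $n\le\gamma V/8$. ∎

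**Remark 2.** The construction also limits how compactly agents can store or transmit what they learn. One classifier agrees on three quarters of $V$ points with at most a fraction $e^{-V/8}$ of the labelings, by Hoeffding's inequality. So any fixed-length encoding of classifiers that permits excess error at most $1/4$ for every $P$ needs $\Omega(mkH)$ bits. This is $\Omega(H)$ bits per dictionary entry.

## V. Counting Polytopes

For the lasso, the residual is the projection of $x$ onto the polyhedron $\{r:|d_l^Tr|\le\zeta_1\text{ for all }l\}$, and signed active sets correspond to faces. It is natural to ask whether a face lattice alone can hold as much information as Theorem 1 finds in a dictionary. We answer this for general polytopes.

Goodman and Pollack [13] and Alon [14] showed that, for $k\ge2m$, the number of combinatorial types of $m$-polytopes with at most $k$ vertices is at most $(k/m)^{O(m^2k)}$. By polarity the same holds for facets. For fixed $m>3$ and growing $k$, the best lower bound known to us is $(k!)^{m-2\pm o(1)}$ labeled types, due to Padrol, Philippe and Santos [17]. Its exponent is linear in $m$. A table followed by a chain shows that the exponent is quadratic.

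**Theorem 3.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$ and $k\ge4m$, the number of combinatorial types of $m$-polytopes with at most $k$ facets is $(k/m)^{\Theta(m^2k)}$.*

*Proof.* Only the lower bound is needed. We use a lifting operation related to deformed products [18]. Let $Q$ be a polytope. Let $F$ be a maximum of finitely many affine functions, each of which is the unique maximum somewhere on $Q$. The *lift* of $Q$ by $F$ is

$$
\{(x,t):x\in Q,\ F(x)\le t\le1+\max_QF\}.
$$

It has one facet for each facet of $Q$, one top facet, and one *lower* facet for each affine piece. If $x$ is a vertex of $Q$, then $(x,F(x))$ is a vertex of the lift.

Put $L=\lfloor m/4\rfloor$, $M=m-2-2L$, $K=\lfloor k/4\rfloor$ and $B=\lfloor k/(2m)\rfloor\ge2$. Start with the product of the polygon with vertices $v^K_g$ and the simplex with vertices $u_1,\dots,u_M$. Choose vectors $a_1,\dots,a_K\in(0,1)^M$, and lift by

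$$
F_0(v,u)=\max_g\Big\{(v^K_g)^Tv+\frac{a_g^Tu}{2K^2}\Big\}.
$$

Piece $g$ is the unique maximum at $(v_g^K,u_j)$. Let $t_0$ be the new coordinate and put $z_1=2K^2(t_0-1)$. The range of $z_1$ on the lift contains $[0,1]$. At the lower vertex above $(v^K_g,u_j)$, its value is $a_{g,j}$.

Let $Z$ be a continuous zigzag that maps each interval $[c/B,(c+1)/B]$, $0\le c<B$, affinely onto $[0,1]$. Extend its two end pieces to $\mathbb R$. Put

$$
G(z)=3B\sum_{c=1}^{B-1}(z-c/B)_+,\qquad F=Z+G.
$$

The slope of $Z$ jumps by $\pm2B$. So $F$ and $G$ are both convex, with exactly $B$ pieces.

For $i=1,\dots,L$, lift by $F(z_i)$ and then by $G(z_i)$. Let $z_{i+1}$ be the first new coordinate minus the second. Where both coordinates take their lowest values, $z_{i+1}=Z(z_i)$. The range of every $z_i$ therefore contains $[0,1]$, and all the lifts are admissible. The final polytope has dimension $M+2+2L=m$. Its number of facets is

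$$
2K+M+1+2L(B+1)\le\tfrac34k+m\le k.
$$

For each $(g,j)$, exactly one point lies on all the original facets through $(v_g^K,u_j)$ and on a lower facet of every lift. This point is a vertex, and at it $z_i=Z^{\circ(i-1)}(a_{g,j})$. The lower facets that contain it reveal which intervals contain $z_1,\dots,z_L$. Each of the $B^L$ sequences of open intervals is realized by some value of $a_{g,j}$. The $KM$ values can be chosen independently.

We obtain $B^{KML}$ different vertex–facet incidence structures with labeled facets. Hence there are at least $B^{KML}/k!$ combinatorial types. Finally,

$$
KML\log B\ge c\,m^2k\log(k/m),\qquad \log k!\le(1+\log m)\,k\log(k/m),
$$

and the first quantity dominates for $m\ge m_0$. ∎

## VI. Conclusion

Under Assumptions 1 and 2, a discriminative dictionary model has VC dimension of order $mk\,\bar s\log(ek/\bar s)$, and this quantity determines its minimax classification risk. For lasso codes, bounded norms and a constant margin do not reduce the capacity. Some further restriction, such as the stability conditions in [5], [6], is therefore necessary for parameter-counting bounds. At constant margin, an inverse polynomial ridge already restores them up to a logarithm.

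These are worst-case results. The dictionaries in the lower bound are highly coherent and use high precision, and we have not optimized the constants. The upper bounds use empirical risk minimization, for which we claim no efficient algorithm. When $\gamma\zeta_2>(mk)^{-C_1}$, we have not matched the upper bound (17).

## Appendix A: Proof of Proposition 2

We use Warren's theorem in the form given in [11]. If $N\ge W$, then $N$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta N/W)^W$ sign vectors in $\{-1,0,1\}^N$. Shorter lists may be padded.

*Polynomials that determine a record.* Fix a pair $(x,\tau)$ and a pattern $\sigma\in\{-1,0,1\}^k$ with support $S$. For $z>0$, let $\alpha^\sigma(z)$ vanish off $S$ and satisfy

$$
\alpha^\sigma_S(z)=(D_S^TD_S+zI)^{-1}(D_S^Tx-\zeta_1\sigma_S).
$$

Put $r^\sigma=x-D\alpha^\sigma$. Consider the $3k+1$ functions

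$$
\alpha_l^\sigma(z),\qquad d_l^Tr^\sigma(z)\pm\zeta_1,\qquad w^T\alpha^\sigma(z)-\tau. \tag{20}
$$

By (3), their signs decide whether $\sigma$ is the sign pattern of the code with ridge $z$. If it is, that code equals $\alpha^\sigma(z)$. Each function in (20) is a polynomial divided by $\det(D_S^TD_S+zI)>0$. The numerators and the denominator have degree at most $2k+2$ in $\theta$ and at most $k$ in $z$.

If $\zeta_2>0$, call $\sigma$ *valid* when it is the sign pattern of the code. Attach to $\sigma$ the numerators of (20) at $z=\zeta_2$.

If $\zeta_2=0$, call $\sigma$ *valid* when it is the sign pattern of the code for all small $z>0$. A valid pattern exists, because finitely many rational functions have constant signs on some interval $(0,z_0)$. Attach to $\sigma$ the coefficients of the powers of $z$ in the numerators and the denominator. Their signs determine the signs of (20) for small $z$, and also the orders of vanishing at zero. For a valid pattern, the functions (20) converge to the corresponding quantities for the least-norm code. The signs of these limits are therefore determined as well.

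In both cases we have attached at most $10k^2$ polynomials in $\theta$ to $\sigma$. Their signs decide whether $\sigma$ is valid. If it is, they also determine the active set and the record entry. The support of a valid pattern consists of active atoms.

*The case $s\le m$.* It suffices to consider patterns with $|S|\le s$. If none of them is valid, the record entry is $*$. There are at most $(2ek/s)^s\le e^{2H}$ such patterns. The record is thus determined by the signs of at most $10k^2e^{2H}n$ polynomials of degree at most $2k+2$. Warren's theorem and $\log k\le H$ give the claim.

*The case $s>m$.* Here $k>m$ and $H=m\log(ek/m)$. For $r\in\mathbb R^m$, let $\sigma_l(r)=\operatorname{sgn}(d_l^Tr)$ if $|d_l^Tr|>\zeta_1$, and let $\sigma_l(r)=0$ otherwise. By (3) with a positive ridge, every valid pattern belongs to

$$
\Sigma(D)=\{\sigma(r):r\in\mathbb R^m\}.
$$

Warren's theorem for $2k$ affine functions of $r$ gives $|\Sigma(D)|\le(16ek/m)^m\le e^{4H}$.

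The family $\Sigma(D)$ varies with $D$, so we count its possible values. Consider the vectors $(d_l,\pm\zeta_1)$ together with the standard basis of $\mathbb R^{m+1}$. For a spanning configuration, the signs of the maximal minors determine the set of sign vectors induced by linear functionals [19, Ch. 3]. Restricting to functionals that are positive on the last basis vector, we see that these signs determine $\Sigma(D)$.

There are at most $\binom{3k}{m+1}=e^{O(H)}$ maximal minors, each of degree at most $m+1$ in $\theta$. By Warren's theorem, $\Sigma(D)$ takes at most $e^{O(WH)}$ values. For each value, the record is determined by the signs of at most $10k^2e^{4H}n$ fixed polynomials. These take at most $(e^{O(H)}n/W)^W$ sign vectors. Multiplying the two bounds proves the proposition. ∎
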